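# Steering a semi-supervised support vector machine with unlabeled samples: reachable classifiers and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Laplacian support vector machine with asymmetric squared loss (asy-LapSVM) was designed to resist noise in the features. However, its unlabeled samples never enter the loss. We ask how far these samples alone can move the classifier, and we answer this for the Gaussian kernel and the binary nearest neighbor graph that the method uses. In dimension $d\ge3$, unlabeled samples in an arbitrarily small ball, with no edge to the clean data, can impose any prescribed function of the kernel space as the decision function, up to scale, offset and an arbitrarily small error. We determine the closure of the set of reachable classifiers. It is as large as for arbitrary quadratic regularizers that vanish on constants, and this fails for $d\le2$. The number of samples needed has the exact order $\lambda^{-d/(d-2)}$, where $\lambda$ is the weight of the graph term. For data on a manifold of dimension $2\le m<d$, this is a vanishing fraction of the training set. If the ball lies at distance $R$, the effect of $N$ samples jumps from none to full control at $\log N\sim\frac{4\sigma d}{d-2}R^2\log R$, where $\sigma$ is the kernel parameter.

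**Keywords** Semi-supervised learning · Manifold regularization · Noise sensitivity · Data poisoning · Gaussian kernel

**Mathematics Subject Classification** 62H30 · 90C31 · 46E22

## 1 Introduction

The support vector machine (SVM) (Vapnik 1995) selects a classifier by balancing a loss on labeled samples against a norm in a kernel space. Both ingredients have been modified to suit imperfect data.

On the one hand, the loss can be changed to reduce the effect of feature noise. Huang et al. (2014a, b) used the pinball loss and the asymmetric squared loss for this purpose.

On the other hand, the regularizer can be changed to exploit unlabeled samples. Belkin et al. (2006) added the energy of the classifier on a neighborhood graph and obtained the Laplacian SVM (LapSVM). Pei et al. (2021) combined the two changes in asy-LapSVM, aiming at a semi-supervised classifier that is stable under feature noise. In their experiments, however, 90% of the training samples are unlabeled. Noise in these samples acts only through the graph, and the loss never sees it.

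In this paper, we ask which classifiers can be produced by corrupting only unlabeled samples, and how many samples this takes. One might expect a small, distant group of unlabeled points to do no more than flatten the classifier nearby. We show that it can dictate the classifier everywhere. Our results are the following.

- For $d\ge3$, unlabeled points in any ball away from the data can force the decision function into the span of the constants and one prescribed function, up to any error. The same points work for all values of the asymmetry parameter $u$ (Theorem 1).
- The closure of the set of reachable classifiers is given by one equation and one inequality. This description holds if and only if $d\ge3$ (Theorem 2).
- The effect of $N$ corrupted samples is governed by $\lambda N^{1-2/d}$. They are harmless when this number is small, and they can take control when it is large (Theorems 1 and 3). For $n$ samples on a manifold of dimension $2\le m<d$, the threshold is $n^{d(m-2)/(m(d-2))}$, and arbitrarily small displacements suffice (Theorem 4).
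- The dependence on the distance from the data has a sharp threshold with an explicit constant (Theorem 5).

The closest earlier work concerns data poisoning. Liu et al. (2019) computed attacks on graph-based learning that alter the labels or features of labeled samples. Carlini (2021) showed experimentally that unlabeled samples can poison deep semi-supervised networks. Thorpe and Wang (2021) certified Laplace learning on geometric graphs against displacements smaller than the connection radius. We take the notion of a reachable model from Lu et al. (2023), and the idea of canceling the gradient at a target from them and from Koh et al. (2022). In their framework each added sample contributes its own loss term. Here the added samples act jointly through the graph. To our knowledge, neither the reachable set nor these thresholds were known for manifold regularization.

Several of our tools are classical. The estimates for nearest neighbor graphs follow the cone argument of Stone (1977) and standard volume bounds (Yukich 1998). Yarotsky (2013) exploited the nonlocality of analytic kernels in Bayesian optimization. Our growth argument for compositions is in the spirit of Pólya (1926), and extrapolation through a truncated expansion is a standard technique (Demanet and Townsend 2019).

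The paper proceeds as follows. Section 2 collects the background. Section 3 treats the reachable classifiers, first in the linear case and then in the nonlinear case. Section 4 proves the thresholds, and Sect. 5 concludes.

## 2 Background

In this section, we recall the model and collect the facts about the kernel and the graph that we need. The dimension $d$, the number of neighbors $p$ and the kernel parameter $\sigma>0$ are fixed throughout. Constants $C$ may depend on them and may change from line to line. The Euclidean norm is $|\cdot|$, and
$$\kappa=\max\{0,\,1-2/d\}.$$

### 2.1 The asy-LapSVM

Let $S\subset\mathbb R^d$ be a finite set of more than $p$ samples. The samples $x_1,\dots,x_l$, where $l\ge1$, carry labels $y_i=\pm1$. Draw an arc from each sample (the tail) to each of its $p$ nearest neighbors (the heads), breaking ties lexicographically. Let $r(x)$ be the length of the longest arc leaving $x$. Two samples are joined by an edge of weight one if there is an arc between them in either direction. If $L$ is the Laplacian of this graph and $\mathbf f$ is the vector of values of $f$ on $S$, then
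$$E_S(f):=\mathbf f^TL\mathbf f=\sum_{\text{edges }\{x,x'\}}(f(x)-f(x'))^2 .$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,x')=\exp(-\sigma|x-x'|^2)$, and put $k_a=k(a,\cdot)$. The decision functions $f=g+b$, with $g\in\mathcal H$ and $b\in\mathbb R$, form a Hilbert space $\mathcal F$ with $\|f\|^2=\|g\|_{\mathcal H}^2+b^2$. Eliminating the slack variables from problem (32) of Pei et al. (2021) gives the objective
$$J_S(f)=\frac12\|f\|^2+\frac c2\sum_{i=1}^l v_u(1-y_if(x_i))+\frac\lambda2E_S(f),\qquad v_u(t)=\max\{ut,-(1-u)t\}^2, \tag{1}$$
where $0<u<1$ and $c,\lambda>0$. We call $S$, together with its labels and the parameters $u,c,\lambda$, a *problem*.

The function $J_S$ is differentiable and 1-strongly convex. Its minimizer $f_S$ is the asy-LapSVM decision function. Comparison with $f=0$ gives
$$\|f_S\|^2+\lambda E_S(f_S)\le cl. \tag{2}$$
We write $E_S(f)=\langle A_Sf,f\rangle$ with $A_S$ self-adjoint and positive semi-definite. Note that $A_S1=0$.

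### 2.2 The Gaussian kernel space

For $z\in\mathbb C^d$ write $z\cdot z=\sum_j z_j^2$. For a multi-index $\alpha$ put
$$e_\alpha(z)=\sqrt{(2\sigma)^{|\alpha|}/\alpha!}\;z^\alpha e^{-\sigma z\cdot z}.$$
For every $a\in\mathbb R^d$, the functions $e_\alpha(\cdot-a)$ form an orthonormal basis of $\mathcal H$ (Steinwart et al. 2006). The multinomial theorem gives
$$\sum_{|\alpha|=q}|e_\alpha(z)|^2=|e^{-2\sigma z\cdot z}|\,\frac{(2\sigma|z|^2)^q}{q!}. \tag{3}$$
Hence every $g\in\mathcal H$ extends to an entire function, and
$$|g(z)|\le\|g\|e^{2\sigma|\operatorname{Im}z|^2},\qquad |\nabla g(z)|\le C(1+|\operatorname{Im}z|)\,\|g\|e^{2\sigma|\operatorname{Im}z|^2}. \tag{4}$$
The second bound is Cauchy's estimate on discs of radius $1/(1+|\operatorname{Im}z|)$. By Montel's theorem, a weakly convergent sequence in $\mathcal F$ converges locally uniformly, together with its derivatives.

The functions $k_a$ are linearly independent and span a dense subspace of $\mathcal H$. Every continuous function on a compact set is a uniform limit of elements of $\mathcal H$ (Steinwart and Christmann 2008).

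Finally, $\|g\|^2$ is a constant multiple of $\int|\hat g(\xi)|^2e^{|\xi|^2/(4\sigma)}d\xi$ (Wendland 2005), so $\mathcal H$ embeds in every $L^2$-Sobolev space. Let $Q$ run over the unit cubes of the integer lattice, and let $3Q$ be the concentric cube of side 3. The Sobolev embedding on each $3Q$ yields
$$\sum_Q\max_{3Q}\,(g^2+|\nabla g|^2)\le C\|g\|^2. \tag{5}$$

### 2.3 Nearest neighbor graphs

**Lemma 1** *The following hold for every $S$.*

*(a) No point lies in more than $p$ of the open balls $B(x,r(x)/2)$, $x\in S$.*

*(b) Each sample is the head of at most $C$ arcs.*

*(c) At most $C$ arcs of length greater than 1 have an end in any given unit cube.*

*Proof* Fewer than $p$ other samples lie at distance less than $r(x)$ from $x$. If $p+1$ of the balls in (a) had a common point, the center of the largest would violate this.

Cover $\mathbb R^d\setminus\{0\}$ by $C$ cones such that two vectors in the same cone make an angle with cosine at least $3/4$. Two such vectors with $|w'|\le|w|$ satisfy
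$$|w-w'|^2\le|w|^2-\tfrac12|w||w'|\le(|w|-|w'|/4)^2.$$
Fix $a\in\mathbb R^d$ and $s\ge0$. Consider the tails $x$ with $|x-a|>4s$ of arcs whose head is within distance $s$ of $a$. They satisfy $r(x)\ge|x-a|-s$. If $p+1$ of them lay in one cone with apex $a$, then the farthest one, $x$, would have $p$ others at distance less than $|x-a|-s$. So there are at most $C$ such tails. Taking $s=0$ proves (b).

For (c), let $a$ be the center of the cube and $s=\sqrt d$. It remains to count the tails with $|x-a|\le4s$ and $r(x)>1$. By (a) and a comparison of volumes, there are at most $C$ of them. Each tail carries $p$ arcs. □

**Lemma 2** *Let $\mathcal E$ be a set of at most $N$ edges of the graph of $S$, where $N\ge1$. Then*
$$\sum_{\{x,x'\}\in\mathcal E}(f(x)-f(x'))^2\le CN^\kappa\|f\|^2\qquad(f\in\mathcal F).$$

*Proof* Write $f=g+b$ and orient each edge as an arc. An arc of length greater than 1 contributes at most $2g(x)^2+2g(x')^2$. By Lemma 1(c) and (5), these arcs contribute at most $C\|g\|^2$ in total.

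Now consider the arcs of $\mathcal E$ that have length at most 1 and tail in a given unit cube $Q$. By Lemma 1(a), $\sum_{x\in S\cap Q}\min\{1,r(x)\}^d\le C$, so the $d$-th powers of their lengths sum to at most $C$. Their squared lengths therefore sum to at most $CN^\kappa$. This is Hölder's inequality if $d\ge2$, and it is immediate if $d=1$. These arcs contribute at most $CN^\kappa\max_{3Q}|\nabla g|^2$. Summing over $Q$ and using (5) completes the proof. □

## 3 Classifiers reachable with unlabeled samples

In this section, we add unlabeled samples in a ball away from the data. We first derive a necessary condition on the resulting classifier. We then study its sufficiency in the linear and nonlinear cases.

A *cluster* is a finite set $U$ of unlabeled points that is empty or has more than $p$ elements. We put $E_\emptyset=0$. A ball $B$ is *remote* from $S$ if $\operatorname{dist}(B,S)$ exceeds both $\operatorname{diam}B$ and $\max_{x\in S}r(x)$. For a cluster in a remote ball, the graph of $S\cup U$ is the disjoint union of the graphs of $S$ and $U$. Thus
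$$J_{S\cup U}=J_S+\tfrac\lambda2E_U. \tag{6}$$

Let $A$ be any bounded, self-adjoint, positive semi-definite operator with $A1=0$. The minimizer $f$ of $J_S(f)+\frac12\langle Af,f\rangle$ satisfies $\nabla J_S(f)=-Af$. It therefore lies in
$$\mathcal R(S)=\{f\in\mathcal F:\ \langle\nabla J_S(f),1\rangle=0,\ \ \langle\nabla J_S(f),f\rangle\le0\}. \tag{7}$$
In particular, $f_{S\cup U}\in\mathcal R(S)$.

### 3.1 Linear asy-LapSVM

In this subsection only, $\mathcal F$ consists of the functions $w^Tx+b$, with squared norm $|w|^2+b^2$.

**Proposition 1** *Let $d\ge3$ and let $B$ be remote from $S$. Every $f\in\mathcal R(S)$ that satisfies the inequality in (7) strictly equals $f_{S\cup U}$ for some cluster $U\subset B$.*

*Proof* Let $f=w^Tx+b$, $\zeta=-\nabla_wJ_S(f)$ and $\theta=\zeta^Tw>0$. Cut a cube in $B$ into $n^d$ equal cells. At the center of each cell, put $p+1$ equally spaced points on a segment of length $t$ parallel to $\zeta$, where $t$ is less than half the side of a cell. Each group of points forms a complete graph, and no edge joins two groups.

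For a function with weight vector $w'$, the energy $E_U$ is a fixed positive multiple of $n^dt^2(\zeta^Tw')^2$. Since $d\ge3$, the factor $n^dt^2$ can take any positive value. So we can arrange that $\lambda E_U=(\zeta^Tw')^2/\theta$, and then $\nabla J_{S\cup U}(f)=0$. □

### 3.2 Nonlinear asy-LapSVM

With the Gaussian kernel, an edge penalizes only a direction $k_x-k_{x'}$ with $x,x'\in B$, so the preceding construction is not available. Instead, we place the edges along the level sets of a target $g$. This forces the gradient of the classifier to be parallel to that of $g$. Put
$$[f,g]_{ij}=\partial_if\,\partial_jg-\partial_jf\,\partial_ig,\qquad V_g=\operatorname{span}\{g,1\}.$$
We call $g\in\mathcal H\setminus\{0\}$ *rigid* if every $f\in\mathcal F$ with $[f,g]_{ij}\equiv0$ for all $i<j$ belongs to $V_g$. Not every function is rigid: $k_0$ has vanishing brackets with all radial functions.

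**Lemma 3** *For $d\ge3$, the rigid functions are dense in $\mathcal H$.*

*Proof* Write $x=(x',x_d)$. It suffices to approximate a finite sum $g_0=\sum_j\beta_jk_{(a_j',t_j)}$. For $t\in\mathbb R$ and $\eta>0$ put
$$g=g_0-\sum_j\beta_je^{-\sigma(t-t_j)^2}k_{(a_j',t)}+\eta\,x_1k_{(0,t)}. \tag{8}$$
Here $x_1$ denotes the first coordinate, and the last term has norm $\eta/\sqrt{2\sigma}$. Thus $g\to g_0$ as $t\to\infty$ and $\eta\to0$. On the complex hyperplane $z_d=t$ the first two terms cancel, so
$$g(z',t)=\eta z_1e^{-\sigma z'\cdot z'}. \tag{9}$$
We show that $g$ is rigid. Suppose that all brackets $[f,g]_{ij}$ vanish on $\mathbb R^d$. They then vanish on $\mathbb C^d$.

Since $d\ge3$, the complex line $\gamma(w)=(w/\eta,\ \mathrm iw/\eta,\ 0,\dots,0,\ t)$ lies in the hyperplane. On this line $z'\cdot z'=0$, so $g(\gamma(w))=w$. Define the entire function $\varphi=f\circ\gamma$.

Near $\gamma(0)$ we have $\partial_1g\ne0$. Hence $(g,z_2,\dots,z_d)$ are holomorphic coordinates there, and $df=(\partial_1f/\partial_1g)\,dg$. So $f$ is locally a function of $g$ alone. Evaluation on $\gamma$ shows that this function is $\varphi$. By the identity theorem, $f=\varphi\circ g$ on $\mathbb C^d$.

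For $T>0$ and $0\le\vartheta\le2\pi$, take $z=(\mathrm iT,z_2,0,\dots,0,t)$ with $z_2^2=-\mathrm i\vartheta/\sigma$. By (9),
$$g(z)=\mathrm i\eta Te^{\sigma T^2}e^{\mathrm i\vartheta},\qquad|\operatorname{Im}z|^2\le T^2+2\pi/\sigma.$$
These values cover the circle $|w|=\eta Te^{\sigma T^2}$. On this circle, (4) gives
$$|\varphi(w)|\le C\|f\|e^{2\sigma T^2}=C\|f\|\,\frac{|w|^2}{(\eta T)^2}.$$
Letting $T\to\infty$ in Cauchy's estimates shows that $\varphi$ is affine. Its coefficients are real, because $f$ and $g$ are real on $\mathbb R^d$ and $g$ is not constant. Hence $f\in V_g$. □

Next, we construct a cluster whose energy controls the brackets. Put $N_0=(p+1)\binom d2$.

**Lemma 4** *Let $d\ge3$, $g\in\mathcal H$ and $N\ge1$, and let $Q$ be a closed cube. There is a cluster $U=U(g,Q,N)\subset Q$ with $|U|\le N$ and $E_U(g)=0$ that has the following property. Let $f\in\mathcal F$ and $i<j$, and let $M$ be a power of two with $N_0M^d\le N$. Then each of the $M^d$ equal closed subcubes of $Q$ contains a point $\xi$ with*
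$$[f,g]_{ij}(\xi)^2\le CM^dN^{-\kappa}\,E_U(f)\,\max_Q|\nabla g|^2. \tag{10}$$
*The constant depends only on $d$, $p$ and the side of $Q$.*

*Proof* If $N<N_0$, take $U=\emptyset$. Otherwise let $n$ be the largest power of two with $N_0n^d\le N$, and cut $Q$ into $n^d$ equal cells. In each cell, and for each pair $i<j$, place a closed two-dimensional disc of radius $\rho=c_0/n$ parallel to the $i$-th and $j$-th axes. If $c_0$ is small in terms of $d$ and the side of $Q$, all these discs can be placed at mutual distances greater than $2\rho$.

If the restriction of $g$ to the plane of a disc has a critical point in the disc, we put no samples there. At that point $[f,g]_{ij}=0$ for every $f$.

Otherwise, the level curve of $g$ through the center $x$ of the disc reaches the boundary circle. Indeed, if it did not, it would be a closed curve in the disc, and it would enclose a critical point. Let $\Gamma$ be an arc of this curve inside the disc, from $x$ to a boundary point $x'$. We put $p+1$ distinct samples on $\Gamma$, including $x$ and $x'$.

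The graph of the resulting set $U$ consists of one complete graph for each occupied disc. Hence $E_U(g)=0$.

The arc $\Gamma$ has length at least $\rho$, and its tangent is parallel to $(\partial_jg,-\partial_ig)$. By the mean value theorem along $\Gamma$, some $\xi\in\Gamma$ satisfies
$$|[f,g]_{ij}(\xi)|\le\rho^{-1}|f(x)-f(x')|\max_Q|\nabla g|.$$
Each subcube contains $(n/M)^d$ discs belonging to the pair $(i,j)$. Either one of them contains a critical point, or one of them has $(f(x)-f(x'))^2\le(M/n)^dE_U(f)$. Since $\rho^{-2}n^{-d}\le CN^{-\kappa}$, both cases give (10). □

For $g\in\mathcal H\setminus\{0\}$, let $f_S^g$ be the minimizer of $J_S$ over $V_g$. Thus $f_S^g=sg+b$, and the data determine only the two numbers $s$ and $b$.

To obtain statements that are uniform in the data, we call a problem *$\beta$-bounded* if
$$\max_{x\in S}|x|\le\beta,\qquad cl\le\beta,\qquad\lambda\le\beta,\qquad\lambda\sum_{\text{edges}}|x-x'|^2\le\beta .$$
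Every problem is $\beta$-bounded for some $\beta$. The definition places no bound on $|S|$ and no restriction on $u$.

**Lemma 5** *Let $S_\nu$ be $\beta$-bounded problems, and let $g_\nu\to g\ne0$ in $\mathcal H$. Suppose that $J_{S_\nu}(f_\nu)\le\min_{V_{g_\nu}}J_{S_\nu}$ and that every weak limit point of $(f_\nu)$ lies in $V_g$. Then $\|f_\nu-f_{S_\nu}^g\|\to0$.*

*In particular, $\|f_S^{g'}-f_S^g\|\to0$ as $g'\to g$, uniformly over $\beta$-bounded problems.*

*Proof* Write $J_{S_\nu}=J_\nu=\frac12\|\cdot\|^2+P_\nu$. On bounded subsets of $\mathcal F$, the functions $P_\nu$ are Lipschitz with respect to the $C^1$ norm on $\{|x|\le\beta\}$, uniformly in $\nu$.

Put $h_\nu=f_{S_\nu}^g=s_\nu g+b_\nu$. Comparison with $0$ shows that $f_\nu$, $s_\nu$ and $b_\nu$ are bounded. It suffices to argue along a subsequence on which $f_\nu\rightharpoonup f\in V_g$. By hypothesis,
$$J_\nu(f_\nu)\le J_\nu(s_\nu g_\nu+b_\nu)=J_\nu(h_\nu)+o(1).$$
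By weak convergence, and then by strong convexity on $V_g$,
$$J_\nu(f_\nu)=J_\nu(f)+\tfrac12\|f_\nu-f\|^2+o(1)\ge J_\nu(h_\nu)+\tfrac12\|f-h_\nu\|^2+\tfrac12\|f_\nu-f\|^2+o(1).$$
Both norms on the right therefore tend to zero. The last assertion is the case $f_\nu=f_{S_\nu}^{g_\nu}$. □

We can now show that a cluster can impose any target.

**Theorem 1** *Let $d\ge3$. Let $B$ be a ball, $g\in\mathcal H\setminus\{0\}$ and $\beta,\varepsilon>0$. There are a number $\Lambda$ and clusters $U_N\subset B$ with $|U_N|\le N$ such that*
$$\|f_{S\cup U_N}-f_S^g\|\le\varepsilon$$
*for every $\beta$-bounded problem from which $B$ is remote and every $N$ with $\lambda N^{1-2/d}\ge\Lambda$.*

*Proof* By Lemma 3 and the last assertion of Lemma 5, we may assume that $g$ is rigid. Fix a closed cube $Q\subset B$ and put $U_N=U(g,Q,N)$.

Suppose that no $\Lambda$ works. Then the inequality fails for problems $S_\nu$ and numbers $N_\nu$ with $\lambda_\nu N_\nu^\kappa\to\infty$. Since $\lambda_\nu\le\beta$, we have $N_\nu\to\infty$. Let $f_\nu=f_{S_\nu\cup U_{N_\nu}}$. The energy of the cluster vanishes on $V_g$, so (6) and (2) give
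$$J_{S_\nu}(f_\nu)\le\min_{V_g}J_{S_\nu},\qquad E_{U_{N_\nu}}(f_\nu)\le\beta/\lambda_\nu .$$

Suppose that $f_\nu\rightharpoonup f$ along a subsequence. Then $[f_\nu,g]_{ij}\to[f,g]_{ij}$ uniformly on $Q$. For each fixed $M$, the right side of (10) with $f_\nu$ in place of $f$ tends to zero. Hence $[f,g]_{ij}$ has a zero in every closed dyadic subcube of $Q$. It therefore vanishes on $Q$, and by analyticity it vanishes everywhere. Rigidity gives $f\in V_g$, and Lemma 5 yields a contradiction. □

**Theorem 2** *Fix a problem and a ball $B$ remote from $S$. Let $\mathcal C$ be the closure of*
$$\{f_{S\cup U}:\ U\subset B\text{ a cluster}\}$$
*under locally uniform convergence. Then $\mathcal C=\mathcal R(S)$ if $d\ge3$, and $\mathcal C\subsetneq\mathcal R(S)$ if $d\le2$.*

*Proof* By (2), every element of $\mathcal C$ is a weak limit of functions $f_{S\cup U}\in\mathcal R(S)$. The vector $\nabla J_S(f)-f$ lies in a fixed finite-dimensional space and depends continuously on the values of $f$ on $S$. Since the norm is weakly lower semicontinuous, both conditions in (7) pass to weak limits. Thus $\mathcal C\subset\mathcal R(S)$.

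Let $d\ge3$. By Theorem 1, $\mathcal C$ contains every $f_S^g$. Take $f=g+b\in\mathcal R(S)$ and put
$$\theta=-\langle\nabla J_S(f),f\rangle=-\langle\nabla J_S(f),g\rangle\ge0.$$
If $g\neq0$, let $g_a=g+\sqrt\theta\,k_a$. As $|a|\to\infty$, we have $k_a\rightharpoonup0$ and $\|k_a\|=1$. Hence
$$J_S(sg_a+b')\to J_S(sg+b')+\tfrac12\theta s^2$$
locally uniformly in $(s,b')$. The limit is strictly convex, and its gradient vanishes at $(1,b)$. The minimizers of the left side are bounded, so they converge to $(1,b)$. Thus $f_S^{g_a}\to f$ locally uniformly. If $g=0$, the same argument applies with $g_a=k_a$. The limit is then $J_S(b')+s^2/2$, with minimizer $(0,b)$. In both cases $f\in\mathcal C$.

Let $d\le2$, and let $b_0$ minimize $J_S$ over the constants. Then $b_0\in\mathcal R(S)$. The derivative of $b\mapsto J_S(b)$ is negative at $-1$ and positive at $1$, so $|b_0|<1$. The vector $\zeta=\nabla J_{S\cup U}(b_0)$ does not depend on $U$, and its component in $\mathcal H$ is
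$$-cu^2\sum_{i=1}^ly_i(1-y_ib_0)k_{x_i}\ne0.$$
Since $\kappa=0$, Lemma 2 shows that $\nabla J_{S\cup U}$ has a Lipschitz constant $C_0$ independent of $U$. One gradient step from $b_0$ gives
$$J_S(f_{S\cup U})\le J_{S\cup U}(f_{S\cup U})\le J_S(b_0)-\frac{\|\zeta\|^2}{2C_0}.$$
This bound on $J_S$ passes to weak limits, so $b_0\notin\mathcal C$. □

For balanced classes, the predictions can therefore be prescribed freely while every labeled sample stays correctly classified.

**Corollary 1** *Let $d\ge3$. Fix $c$, $\beta$, a ball $B$, and labeled samples with equally many in each class. Let $K_+$ and $K_-$ be disjoint compact sets that contain the positive and the negative labeled samples, respectively. There are $\Lambda$ and clusters $U_N\subset B$ with $|U_N|\le N$ such that $f_{S\cup U_N}$ is positive on $K_+$ and negative on $K_-$. This holds for all $u\in[1/2,1)$ and all $\beta$-bounded problems with these labeled samples and this $c$, provided that $B$ is remote from $S$ and $\lambda N^{1-2/d}\ge\Lambda$.*

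*Proof* Approximate the function equal to $\pm1$ on $K_\pm$ uniformly by an element of $\mathcal H$. Then correct its values at the labeled samples by a small combination of the $k_{x_i}$. This gives $g\in\mathcal H$ with $g(x_i)=y_i$ and $\pm g\ge1/2$ on $K_\pm$.

Since the classes are balanced, $J_S(sg+b)$ is even in $b$. Hence $f_S^g=sg$, where
$$s=\frac{cu^2l}{cu^2l+\|g\|^2+\lambda E_S(g)}.$$
We have $\lambda E_S(g)\le\beta\sup|\nabla g|^2$, so $s\ge s_0$ for some $s_0>0$ that does not depend on the problem. Apply Theorem 1 with $\varepsilon=s_0/4$, and use $\sup|f|\le\sqrt2\|f\|$. □

The construction of the cluster can be summarized as follows.

**Input.** A target $g$, a ball $B$, a budget $N$, and the parameters $p$ and $\sigma$.

**Step 1.** Replace $g$ by a nearby rigid function of the form (8).

**Step 2.** Cut a cube in $B$ into cells, and place the discs of Lemma 4.

**Step 3.** In every disc without a critical point, put $p+1$ unlabeled samples on the level arc through its center, including both ends of the arc.

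No step trains a classifier or uses the values of $u$, $c$ and $\lambda$.

## 4 Sharp thresholds

In this section, we show that the number of samples in Theorem 1 has the right order. We then apply this to data on a manifold, and finally we determine the effect of the distance.

### 4.1 Effect of the number of samples

The following bound allows unlabeled samples to be added and removed anywhere.

**Theorem 3** *Let $S$ and $S'$ have the same labeled samples and the same parameters, and let their symmetric difference have at most $N$ elements, where $N\ge1$. Then*
$$\|f_{S'}-f_S\|\le C\lambda N^\kappa\|f_S\|,$$
*where $C$ depends only on $d$, $p$ and $\sigma$.*

*Proof* Put $T=S\cup S'$. An arc of $T$ with both ends in $S$ is also an arc of $S$. Every other arc of $T$ has an end in $T\setminus S$, so there are at most $CN$ of them by Lemma 1(b). Each point of $S$ is the tail of $p$ arcs in both graphs, so at most $CN$ arcs of $S$ are missing from $T$.

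Apply Lemma 2 to the new edges in the graph of $T$ and to the lost edges in the graph of $S$. This gives $\|A_T-A_S\|\le CN^\kappa$. The same bound holds for $S'$. By strong convexity,
$$\|f_{S'}-f_S\|\le\|\nabla J_{S'}(f_S)\|=\lambda\|(A_{S'}-A_S)f_S\|\le C\lambda N^\kappa\|f_S\|. \qquad\square$$

For $d\ge3$, Theorems 1 and 3 match. A small multiple of $\lambda^{-d/(d-2)}$ corrupted samples has a small effect, wherever they are placed. A large multiple can impose a given target, even from one small ball.

### 4.2 Data on a manifold

Let $\mathcal M\subset\mathbb R^d$ be a compact $C^1$ submanifold of dimension $m$, where $2\le m<d$. Let $\mu$ be a probability measure on $\mathcal M$ whose density is bounded below by a positive constant. Let $S_n$ consist of a fixed balanced set of labeled samples in $\mathcal M$ and $n$ independent unlabeled samples from $\mu$.

A typical edge has length of order $n^{-1/m}$, so the natural weight of the graph term is $\lambda=\lambda_0n^{2/m-1}$. We fix $\lambda_0$ and $c$, and put
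$$N_n^*=n^{\frac{d(m-2)}{m(d-2)}}=o(n).$$

**Theorem 4** *(a) Moving $o(N_n^*)$ unlabeled samples to arbitrary positions changes the decision function by $o(1)$ in the norm of $\mathcal F$.*

*(b) Let $K_\pm$ be as in Corollary 1, and let $\delta>0$. There is a constant $C_1$ such that the following holds almost surely for all large $n$. One can move at most $C_1N_n^*$ unlabeled samples, each by less than $\delta$, so that the decision function is positive on $K_+$ and negative on $K_-$ for every $u\in[1/2,1)$.*

*Proof* We have $\lambda N^\kappa=\lambda_0(N/N_n^*)^\kappa$. So (a) follows from Theorem 3 and (2).

For (b), choose $a_0>0$ such that $\mu(B(x,r))\ge a_0r^m$ for $x\in\mathcal M$ and $r\le\operatorname{diam}\mathcal M$. By Lemma 1(a), every finite $T\subset\mathcal M$ with more than $p$ points satisfies $\sum_{x\in T}a_0(r(x)/2)^m\le p$. If $|T|\le n+l$, Hölder's inequality shows that its squared edge lengths sum to $O(n^{1-2/m})$. Hence there is one $\beta$ for which all such sets containing the labeled samples give $\beta$-bounded problems.

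Fix $x_0\in\mathcal M$. Since $\mathcal M$ is closed and has empty interior, there is a ball $B\subset B(x_0,\delta/2)$ with $\eta:=\operatorname{dist}(B,\mathcal M)>\operatorname{diam}B$. Take $\Lambda$ and $U_N$ from Corollary 1, with $N=\lceil(\Lambda/\lambda_0)^{1/\kappa}N_n^*\rceil=o(n)$.

Cover $\mathcal M$ by finitely many balls of radius $\eta/3$ centered on $\mathcal M$. By the strong law of large numbers, almost surely each of these balls, and also $B(x_0,\delta/2)$, eventually contains at least a fixed positive fraction of the samples.

Move $|U_N|$ unlabeled samples from $B(x_0,\delta/2)$ to the points of $U_N$, and let $T$ be the set of samples that were not moved. For large $n$, every covering ball still contains more than $p$ points of $T$. So $r(x)<\eta$ in the graph of $T$, and $B$ is remote from $T$. Corollary 1 now applies to $T\cup U_N$. □

For data on a surface, $N_n^*=1$. A bounded number of slightly displaced unlabeled samples then controls the classifier, however many clean samples there are.

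### 4.3 Effect of the distance

Fix a problem and a radius $r_0$. Let $B_R$ be a ball of radius $r_0$ whose center $a$ satisfies $|a|=R$. It is remote from $S$ for large $R$. Let $\mathcal U_R$ be the family of clusters in $B_R$ with at most $N=N(R)$ points.

**Theorem 5** *Let $d\ge3$, and suppose that $\log N/(R^2\log R)\to\omega\in[0,\infty)$ as $R\to\infty$.*

*(a) If $\omega<\frac{4\sigma d}{d-2}$, then $\sup_{U\in\mathcal U_R}\|f_{S\cup U}-f_S\|\to0$.*

*(b) If $\omega>\frac{4\sigma d}{d-2}$, then $\inf_{U\in\mathcal U_R}\|f_{S\cup U}-f_S^g\|\to0$ for every $g\in\mathcal H\setminus\{0\}$.*

*Proof* We first show that any $g\in\mathcal H$ can be made very flat on $B_R$ by a small change. Fix $0<\tau<1$ and put $D=\lceil2\sigma\tau R^2\rceil$. Let $\Pi_R$ be the orthogonal projection onto the closed span of the functions $e_\alpha(\cdot-a)$ with $|\alpha|\ge D$.

By (3), $\|k_x-\Pi_Rk_x\|^2$ is the probability that a Poisson variable with mean $2\sigma|x-a|^2$ is less than $D$. For fixed $x$ this tends to zero. By density,
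$$\Pi_Rg\to g\qquad(g\in\mathcal H). \tag{11}$$
On the complex ball $|z-a|\le r_0+1$, formula (3) gives $|\Pi_Rg(z)|^2\le e^{O(D)}\|g\|^2/D!$. Cauchy's estimate and Stirling's formula then yield
$$\sup_{B_R}|\nabla\Pi_Rg|^2\le\|g\|^2\exp\big(-(4\sigma\tau-o(1))R^2\log R\big). \tag{12}$$

(a) Here $\kappa\omega<4\sigma$, so we can choose $\tau$ with $\kappa\omega<4\sigma\tau$. Write $f_S=g+b$ and put $h_R=\Pi_Rg+b$. By Lemma 1(a) and Hölder's inequality, the squared edge lengths of any $U\in\mathcal U_R$ sum to $O(N^\kappa)$. So (12) gives $E_U(h_R)\to0$, uniformly in $U$. By strong convexity, (6) and (11),
$$\tfrac12\|f_{S\cup U}-f_S\|^2\le J_S(f_{S\cup U})-J_S(f_S)\le J_S(h_R)+\tfrac\lambda2E_U(h_R)-J_S(f_S)\to0 .$$

(b) By Lemmas 3 and 5, we may assume that $g$ is rigid. Since $\kappa\omega>4\sigma$, we can choose $\tau<1<t$ with
$$4\sigma t^2<\kappa\omega/2+2\sigma\tau .$$
Put $D_1=\lceil4\sigma tR^2\rceil$ and $D_2=\lceil4\sigma t^2R^2\rceil$. Let $Q\subset B(0,r_0)$ be a fixed closed cube centered at $0$, and set
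$$g_R=\Pi_Rg,\qquad U=U(g_R,a+Q,N),\qquad f_R=f_{S\cup U}.$$
Fix $i<j$ and put $F=[f_R,g_R]_{ij}$. We claim that
$$\sup_{x\in\mathbb R^d,\ |x|\le R+1}|F(a+x)|\to0. \tag{13}$$
In the proof of this claim, constants may depend on all the fixed data but not on $R$.

Let $M$ be a power of two with $R^5\le M<2R^5$. By (2), $E_U(f_R)\le cl/\lambda$. So (10) and (12) show that, for large $R$, each of the $M^d$ subcubes of $a+Q$ contains a point where
$$|F|\le\exp\big(-(\kappa\omega/2+2\sigma\tau-o(1))R^2\log R\big)\le R^{-D_2}. \tag{14}$$

Write $F(a+z)=e^{-2\sigma z\cdot z}G(z)$. By (2) and (4), the entire function $G$ satisfies $|G(z)|\le C(1+|z|)^2e^{2\sigma|z|^2}$. Expand $G=\sum_qG_q$ in homogeneous polynomials of degree $q$. Cauchy's estimate on circles of radius $\sqrt{q/(4\sigma)}$ gives
$$|G_q(x)|\le Cq\,\big(4e\sigma|x|^2/q\big)^{q/2}\qquad(q\ge1). \tag{15}$$

Let $P=\sum_{q\le D_2}G_q$. By (15), $|G-P|\le e^{O(R^2)}R^{-D_2}$ on $Q$. By (14), $|P|$ satisfies a bound of the same form at some point of each subcube of $Q$.

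We use two classical facts about a polynomial of degree $q$ in one variable that is bounded by 1 on a fixed interval (Borwein and Erdélyi 1995). Its derivative on the interval is at most $Cq^2$ (Markov's inequality), and its coefficients are at most $C^q$ in absolute value.

By the first fact, $P$ varies by at most $C(D_2^2/M)\max_Q|P|$ on each subcube. Since $D_2^2/M\to0$, it follows that $\max_Q|P|\le e^{O(R^2)}R^{-D_2}$. The second fact, applied on lines through the origin, now gives
$$|G_q(x)|\le e^{O(R^2)}R^{-D_2}|x|^q\qquad(q\le D_2).$$
Since $D_2-D_1$ is of order $R^2$, we obtain, uniformly for $|x|\le R+1$,
$$\sum_{q\le D_1}|G_q(x)|\le e^{O(R^2)}R^{D_1-D_2}\to0 .$$

For $q>D_1$ and $|x|\le R+1$, the number $s=4\sigma|x|^2/q$ is at most a fixed $s_1<1$ once $R$ is large. So (15) gives
$$e^{-2\sigma|x|^2}|G_q(x)|\le Cq\,(se^{1-s})^{q/2}\le Cq\,(s_1e^{1-s_1})^{q/2}.$$
As $s_1e^{1-s_1}<1$, the sum of these terms over $q>D_1$ also tends to zero. This proves (13).

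The ball of radius $R+1$ about $a$ contains the unit ball about the origin. By (11) and (13), every weak limit point $f$ of $(f_R)$ has $[f,g]_{ij}=0$ on that unit ball, and hence everywhere. Thus $f\in V_g$. Moreover, $E_U(g_R)=0$ implies $J_S(f_R)\le\min_{V_{g_R}}J_S$. Lemma 5 gives $f_R\to f_S^g$. □

## 5 Conclusion

We have determined how far unlabeled samples can move the asy-LapSVM with a Gaussian kernel. From dimension three on, a cluster in any remote ball can approximate every classifier that a quadratic regularizer vanishing on constants could produce. The number of samples needed has order $\lambda^{-d/(d-2)}$, and the dependence on the distance has a sharp threshold. Neither threshold involves $u$. The proofs of Theorems 1 and 5 use only that the loss is nonnegative and convex, and the same is true of Theorem 3 if gradients are replaced by subgradients. These three results therefore also hold for LapSVM and for Laplacian regularized least squares. A change of convex loss does not improve the thresholds.

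The results have limitations. They concern worst-case corruption, so they do not conflict with the experiments of Pei et al. (2021) under random noise. The constant $\Lambda$ comes from a compactness argument and may be very large. Our clusters are also disconnected from the clean data, so discarding the graph components that contain no label would remove them. We leave open an explicit bound on $\Lambda$, and the thresholds when the corrupted graph is required to be connected.

## References

Belkin M, Niyogi P, Sindhwani V (2006) Manifold regularization: a geometric framework for learning from labeled and unlabeled examples. J Mach Learn Res 7:2399–2434

Borwein P, Erdélyi T (1995) Polynomials and polynomial inequalities. Springer, New York

Carlini N (2021) Poisoning the unlabeled dataset of semi-supervised learning. In: 30th USENIX Security Symposium

Demanet L, Townsend A (2019) Stable extrapolation of analytic functions. Found Comput Math 19:297–331

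Huang X, Shi L, Suykens JAK (2014a) Support vector machine classifier with pinball loss. IEEE Trans Pattern Anal Mach Intell 36(5):984–997

Huang X, Shi L, Suykens JAK (2014b) Asymmetric least squares support vector machine classifiers. Comput Stat Data Anal 70:395–405

Koh PW, Steinhardt J, Liang P (2022) Stronger data poisoning attacks break data sanitization defenses. Mach Learn 111:1–47

Liu X, Si S, Zhu X, Li Y, Hsieh CJ (2019) A unified framework for data poisoning attack to graph-based semi-supervised learning. In: Advances in Neural Information Processing Systems 32. arXiv:1910.14147

Lu Y, Kamath G, Yu Y (2023) Exploring the limits of model-targeted indiscriminate data poisoning attacks. In: International Conference on Machine Learning. arXiv:2303.03592

Pei H, Lin Q, Yang L, Zhong P (2021) A novel semi-supervised support vector machine with asymmetric squared loss. Adv Data Anal Classif 15:159–191

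Pólya G (1926) On an integral function of an integral function. J Lond Math Soc 1:12–15

Steinwart I, Christmann A (2008) Support vector machines. Springer, New York

Steinwart I, Hush D, Scovel C (2006) An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans Inf Theory 52(10):4635–4643

Stone CJ (1977) Consistent nonparametric regression. Ann Stat 5(4):595–620

Thorpe M, Wang B (2021) Robust certification for Laplace learning on geometric graphs. In: Mathematical and Scientific Machine Learning. arXiv:2104.10837

Vapnik VN (1995) The nature of statistical learning theory. Springer, New York

Wendland H (2005) Scattered data approximation. Cambridge University Press, Cambridge

Yarotsky D (2013) Examples of inconsistency in optimization by expected improvement. J Glob Optim 56:1773–1790

Yukich JE (1998) Probability theory of classical Euclidean optimization problems. Springer, Berlin
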